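\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[a4paper,margin=28mm]{geometry}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{assump}[thm]{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calD}{\mathcal{D}}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\cum}{cum}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\diverg}{div}

\title{Sample-Size Thresholds for Scale Mixtures of\\ Neural Network Gaussian Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
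\maketitle

\begin{abstract}
A Bayesian neural network with a prior on its readout variance converges to a scale mixture of Neural Network Gaussian Processes (NNGPs), such as a Student's $t$ process. We ask whether this prior also changes the amount of data for which the limit is accurate. It does. With a fixed variance, a network of width $n$ can be told apart from its limit once the number $N$ of noisy observations is much larger than $n$. With any variance prior that has a density, a network with one hidden layer on random inputs in dimension $d$ agrees with its limit in total variation whenever $N\ll\min\{n^2,\,n\sqrt d,\,d\sqrt n\}$. For ReLU and $d\gg\sqrt n$, all three terms are optimal. For an arbitrary Lipschitz architecture above a dense first layer and $N=O(d)$, agreement holds for $N\ll n^2$ if the noise variance has a prior too. For deep ReLU networks the exponent is optimal and the second prior cannot be dropped. Thus two scalar hyperpriors reduce the width needed for infinite-width inference from at least order $N$ to order $\sqrt N$.
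\end{abstract}

\section{Introduction}

Wide Bayesian neural networks with Gaussian weights converge to Gaussian processes \citep{neal,lee18,matthews,yang}. \citet{lee22} observed that a prior on the variance of the readout layer turns the limit into a scale mixture of NNGPs, and into a Student's $t$ process when the prior is inverse gamma. Their motivation was a richer and more robust class of limits at little computational cost.

We study a different effect of the same construction. An infinite-width limit is a statement about finitely many fixed inputs, whereas data sets are usually larger than layers. One would like to know how many observations it takes to distinguish a finite network from its limit. Our question is whether the scale prior changes this number.

Here is why it might. The squared norm of $n$ Gaussian readout weights has relative fluctuations of order $n^{-1/2}$, and $N$ observations reveal the output scale to accuracy $N^{-1/2}$. This exposes the finite width once $N\gg n$. Under a scale prior with a density, however, a small random error in the scale cannot be detected, however accurately the scale is measured. The issue is whether anything else is visible when $N\gg n$. This is not obvious: the empirical feature kernel then has rank at most $n$, so it is far from the full-rank NNGP kernel.

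We show that, with one hidden layer and in high dimension, nothing else is visible for a polynomially longer range of $N$, and we find where that range ends (Theorem~\ref{thm:shallow}). In a deep network with $N=O(d)$, one further quantity is visible, namely the division of the output variance between the linear and nonlinear parts of the function. A prior on the noise variance hides it, and the limit is then accurate up to $N\ll n^2$ (Theorems~\ref{thm:deep} and~\ref{thm:lower}). These statements concern the joint law of all observations in total variation, so they transfer to marginal likelihoods and posterior predictives.

\subsection{Related Works}

\paragraph{Quantitative infinite-width limits}
Rates of convergence to NNGPs were obtained by \citet{eldan}, \citet{favaro} and, for tensor programs, \citet{agazzi}. Non-Gaussian corrections were studied by \citet{antognini} and \citet{nica}. \citet{caporali} proved that posteriors with an inverse-gamma variance converge to Student's $t$ processes on a fixed training set. These works control the error as the width grows. They do not determine a sample-size threshold for scale mixtures.

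\paragraph{Data sets that grow with the width}
Finite linear networks are exact Gaussian mixtures, which underlies the theory of kernel renormalization \citep{li,bassetti}. For one nonlinear hidden layer and $N\asymp n$, \citet{pacelli} argued heuristically that finite width amounts to a random rescaling of the NNGP kernel, and they pointed out a link with Student's $t$ processes. \citet{baglioni} proposed a deep version of this ansatz. The idea that the leading finite-width effect is a change of scale is due to this literature. Corollary~\ref{cor:renorm} proves it for typical labels, well beyond $N\asymp n$.

The closest rigorous result we know is that of \citet{camilli}. For smooth odd activations and $N\ll\min\{n,d\}^{3/2}$, they show that a deep network and a linear model with extra noise have the same expected log marginal likelihood up to $o(N)$. That precision cannot see the effect of a hyperprior. We compare log marginal likelihoods on the same data up to $o(1)$, allow widths down to $\sqrt N$, and give matching lower bounds. Our deep result is limited to $N=O(d)$, while theirs is not.

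\paragraph{Gaussian approximation}
We use the iterated covariance operators of \citet{np10}. They are a form of the higher-order Stein kernels of \citet{fathi}, who obtained the rate $\sqrt N/n$, up to a logarithm, for sums of $n$ independent vectors in $\R^N$ with a Poincar\'e inequality and vanishing third moments. That random weights improve the scalar central limit theorem to rate $1/n$ goes back to \citet{klartag}; see \citet{bcg} for dependent summands. Our technical additions are a bound for $N$ outputs of an arbitrary Lipschitz network and an optimal bound for $N\gg d$, where the Poincar\'e constant diverges. Treating the nonlinear part of a kernel as noise follows \citet{elkaroui}, and our fourth-power test is a relative of the cycle tests of \citet{bubeck}.

\section{Preliminaries}

We write $|\cdot|$ for the Euclidean norm of a vector, matrix or tensor, and $\|\cdot\|$ for the operator norm. All limits are as $n\to\infty$, with $N$ and $d\ge2$ depending on $n$. The notation $A\ll B$ means $A/B\to0$. A \emph{$\rho$-pair} is a jointly Gaussian pair $g,g'\sim\calN(0,I_n)$ with $\E gg'^\top=\rho I_n$.

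\subsection{Networks and Scale Mixtures}

The inputs $x_1,\dots,x_N\in\R^d$ are unit vectors, independent of everything else. They are the rows of $X$, and $G=XX^\top$ has entrywise powers $G^{\circ p}$. We call the inputs \emph{uniform} if they are independent and uniform on the sphere. The model is
\[
(\sigma^2,\tau^2)\sim\calH,\qquad f_n(x)=\frac{\sigma}{\sqrt n}\,z^\top h_n(Wx),\qquad y_j=f_n(x_j)+\tau\epsilon_j .
\]
Here $z\in\R^n$, $W\in\R^{n\times d}$ and $\epsilon\in\R^N$ have independent standard Gaussian entries. The \emph{body} $h_n:\R^n\to\R^n$ is an independent random map containing everything between the first weight matrix and the readout.

\begin{assump}\label{ass}
There is a constant $\Lambda$ with $\bbP(\Lip(h_n)\le\Lambda)\to1$. For each $\rho\in[-1,1]$ and an independent $\rho$-pair, $n^{-1}\langle h_n(g),h_n(g')\rangle$ converges in probability to a constant $\kappa(\rho)$.
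\end{assump}

We make this assumption throughout. It holds for bodies built from a fixed number of $n\times n$ matrices with $\calN(0,1/n)$ entries, Gaussian biases and Lipschitz activations, including skip connections and shared weights. Indeed, the matrices have bounded norm with probability tending to one, and the master theorem of \citet{yang} gives the limit $\kappa$.

\emph{One hidden layer} means $h_n(g)=\phi(g)$, applied coordinatewise. The \emph{ReLU network with $L$ hidden layers} has $\phi(t)=\sqrt2\max(t,0)$ and body $h^{(L)}$, where $h^{(1)}=\phi$ and $h^{(l+1)}=\phi(n^{-1/2}W^{(l+1)}h^{(l)})$ for independent standard Gaussian matrices $W^{(l)}$.

The \emph{scale mixture of NNGPs} replaces $f_n$ by $\sigma$ times a centred Gaussian process with kernel $\kappa(x^\top x')$. Let $P_n$ and $P_\infty$ be the laws of $(X,y)$ under the network and under this limit, on the same number $N$ of inputs. We study
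\[
\Delta_n=\TV(P_n,P_\infty).
\]
The law $\calH$ on $(0,\infty)^2$ does not depend on $n$. We call it a \emph{scale prior} if $\tau$ is constant and $\sigma^2$ has a density, and a \emph{joint prior} if $(\sigma^2,\tau^2)$ has a density. No moments are required. A point mass gives the ordinary NNGP.

\subsection{Conditioning on the Upper Layers}

The usual route to the NNGP conditions on the hidden layers and uses the Gaussianity of the readout. We instead condition on everything except the first layer. Put $F=n^{-1/2}z^\top h_n$, so that $f_n(x)=\sigma F(Wx)$, and put $\chi=|z|^2/n$. By the Hermite expansion, for a $\rho$-pair,
\begin{equation}\label{eq:b}
\E_gF(g)=m,\qquad \Cov_{g,g'}\big(F(g),F(g')\big)=\sum_{p\ge1}b_p\rho^p ,
\end{equation}
where $m$ and $b_p\ge0$ depend on $(h_n,z)$. Lemma~\ref{lem:kernel} shows that $\kappa(\rho)=\sum_{p\ge0}c_p\rho^p$ with $c_p\ge0$, and that $b_p\to c_p$ in probability.

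\section{Results}

We first record an elementary baseline. All proofs are in the appendix.

\begin{prop}[Fixed Variances]\label{prop:fixed}
Suppose that $\calH$ is a point mass, $\kappa$ is not affine, and the inputs are uniform with $d\gg\sqrt n$. If $N\gg n$, then $\Delta_n\to1$.
\end{prop}

Our first theorem says how far a scale prior moves this barrier.

\begin{thm}[One Hidden Layer]\label{thm:shallow}
Consider one hidden layer with a Lipschitz activation and uniform inputs, and let
\[
N_*=\min\{n^2,\ n\sqrt d,\ d\sqrt n\}.
\]
\begin{enumerate}
\item[(a)] If $\calH$ is a scale prior or a joint prior and $N\ll N_*$, then $\Delta_n\to0$.
\item[(b)] If the activation is ReLU, $d\gg\sqrt n$ and $N\gg N_*$, then $\Delta_n\to1$ for every $\calH$.
\end{enumerate}
\end{thm}

We have $N_*\gg n$ exactly when $d\gg\sqrt n$. For example, $d\asymp n$ gives $N_*\asymp n^{3/2}$. Each term of $N_*$ corresponds to a way in which individual neurons become visible. At $n^2$ observations, the histogram of the labels is detectably skewed. At $n\sqrt d$, one can see that the linear and quadratic parts of the function use the same $n$ directions. At $d\sqrt n$, the spectrum of the quadratic part differs detectably from that of a Gaussian matrix.

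The next theorem covers general bodies and also deterministic inputs.

\begin{thm}[General Bodies]\label{thm:deep}
Suppose that $c_1>0$, and that either $c_0>0$ or $h_n$ is an odd function. Suppose that $\|G\|$ and $\sum_{j\ne k}G_{jk}^4$ are bounded in probability, as they are for uniform inputs with $N=O(d)$. If $\calH$ is a joint prior and $N\ll n^2$, then $\Delta_n\to0$.
\end{thm}

The exponent cannot be improved, and a scale prior alone is not enough.

\begin{thm}[Lower Bounds at Any Depth]\label{thm:lower}
Consider the ReLU network with a fixed number $L$ of hidden layers and uniform inputs.
\begin{enumerate}
\item[(a)] If $\min\{N,d\}\gg n^2$, then $\Delta_n\to1$ for every $\calH$.
\item[(b)] If $L\ge2$, $\tau$ is constant, $d\gg n$ and $N\gg\sqrt{nd}$, then $\Delta_n\to1$ for every law of $\sigma^2$.
\end{enumerate}
\end{thm}

Table~\ref{tab} collects the consequences for $N\asymp d$.

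\begin{table}[ht]
\centering
\caption{ReLU networks on uniform inputs with $N\asymp d$. ``Threshold $\sqrt N$'' means that $\Delta_n\to0$ for $n\gg\sqrt N$ and $\Delta_n\to1$ for $n\ll\sqrt N$.}\label{tab}
\begin{tabular}{lccc}
\toprule
& Fixed variances & Scale prior & Joint prior\\
\midrule
$L=1$ & $\Delta_n\to1$ if $n\ll N$ & threshold $\sqrt N$ & threshold $\sqrt N$\\
$L\ge2$ & $\Delta_n\to1$ if $n\ll N$ & $\Delta_n\to1$ if $n\ll N$ & threshold $\sqrt N$\\
\bottomrule
\end{tabular}
\end{table}

Theorem~\ref{thm:deep} rests on the following nonasymptotic bound. It uses nothing about the body except its Lipschitz constant.

\begin{thm}[Gaussianity Given the Upper Layers]\label{thm:gauss}
Fix $\sigma,\tau>0$, unit inputs $x_1,\dots,x_N$, and a $\Lambda$-Lipschitz body $h:\R^n\to\R^n$. For a universal constant $C$,
\[
\E_z\TV\Big(\mathrm{Law}(y\mid z),\ \calN\Big(\sigma m\mathbf 1,\ \sigma^2\sum_{p\ge1}b_pG^{\circ p}+\tau^2I\Big)\Big)\le C\Big(\frac{\sigma\Lambda}{\tau}\Big)^3\,\|G\|\,\frac{\sqrt N}{n}.
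\]
\end{thm}

So for bounded $\|G\|$ and $N\ll n^2$, the network is already a mixture of Gaussian processes, whose kernels have slightly random coefficients. With one hidden layer $b_p=\chi c_p$, so all coefficients move together and one prior absorbs them. With more layers they move separately. Under the hypotheses of Theorem~\ref{thm:deep}, however, $|G^{\circ p}-I|$ is bounded for $p\ge2$. Only the coefficients of $G$ and $I$ then matter, and two priors absorb both.

\subsection{Posterior Inference}

\begin{cor}\label{cor:post}
Split the observations into training and test sets, and draw the data from either $P_n$ or $P_\infty$. The expected total variation distance between the two joint posterior predictives of the test labels is at most $2\Delta_n$. If $\Delta_n\to0$, the ratio of the two marginal likelihoods tends to one in probability.
\end{cor}

The same holds after any common random transformation of the labels. For example, taking signs gives probit classification. Our proof also describes ordinary networks without a hyperprior.

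\begin{cor}[Kernel Renormalization]\label{cor:renorm}
Consider one hidden layer with a Lipschitz activation, fixed $\sigma,\tau$, uniform inputs and $N\ll N_*$. Let $\mathcal K=(\kappa(G_{jk}))_{j,k}$. Under $P_n$, the marginal likelihood of the network satisfies
\[
p_n(y\mid X)=(1+o_P(1))\ \E_\chi\,\calN\big(y;\,0,\ \chi\sigma^2\mathcal K+\tau^2I\big),
\]
where $n\chi$ is chi-squared with $n$ degrees of freedom.
\end{cor}

\section{Conclusion}

A prior on the readout scale enlarges the class of infinite-width limits, and it also makes the limit accurate on polynomially larger data sets. We found the order of the threshold for one ReLU layer in every dimension $d\gg\sqrt n$, and for deep ReLU networks with a joint prior when $N\asymp d$. Our results require positive observation noise, unit-norm inputs and a dense first layer. The posterior statements concern labels typical of either model, and give no guarantee for arbitrary labels. We have not determined the thresholds for $d=O(\sqrt n)$, or for deep networks with $N\gg d$.

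\appendix

\section{Details on Gaussian Calculus}

Let $W,W'$ be independent standard Gaussian arrays and put $W_s=sW+\sqrt{1-s^2}\,W'$. Write $\E'$ for the expectation over $W'$. Let $\calD=-\nabla\mathcal L^{-1}$, where $\mathcal L$ is the Ornstein--Uhlenbeck generator. We use the following standard facts \citep[Chapter 2]{np12}. For $\Phi\in L^2$, and $\Psi\in L^2$ with $\nabla\Psi\in L^2$,
\begin{equation}\label{eq:cov}
\Cov(\Phi,\Psi)=\E\langle\calD\Phi,\nabla\Psi\rangle,\qquad \E|\calD\Phi|^2\le\Var\Phi .
\end{equation}
Mehler's formula gives, for Lipschitz and for bounded $\Phi$ respectively,
\begin{equation}\label{eq:mehler}
\calD\Phi=\int_0^1\E'\nabla\Phi(W_s)\,ds,\qquad \calD\Phi=\int_0^1\E'[\Phi(W_s)W']\,\frac{ds}{\sqrt{1-s^2}} .
\end{equation}
If $\Phi$ takes values in $[0,1]$ and $\zeta,\epsilon$ are independent standard Gaussian vectors, then Bessel's inequality for Hermite polynomials gives
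\begin{equation}\label{eq:bessel}
\big|\nabla_v^p\nabla_r^q\,\E\Phi(v+s\zeta,r+\tau\epsilon)\big|\le\sqrt{p!\,q!}\;s^{-p}\tau^{-q}.
\end{equation}

Let $S=S(W)\in\R^N$ be centred and Lipschitz. Define tensors by $\Gamma_1=S$ and
\[
\Gamma_{k+1}(j_1,\dots,j_k,l)=\langle\calD\Gamma_k(j_1,\dots,j_k),\nabla S_l\rangle .
\]
By \eqref{eq:cov} and induction,
\begin{equation}\label{eq:gamma}
\E|\Gamma_k|^2\le\Lip(S)^{2(k-1)}\,\E|S|^2 .
\end{equation}

\begin{lem}\label{lem:path}
Let $Z\sim\calN(0,\Cov S)$. For a Borel set $A$, put $u(r)=\bbP(r+\tau\epsilon\in A)$ and $u_t(r)=\E u(r+\sqrt{1-t}\,Z)$. For $\nu\in\{3,4,5\}$, the difference $\E u(S)-\E u(Z)$ equals
\[
\frac12\int_0^1\Big[\sum_{k=3}^{\nu-1}\frac{t^{k/2-1}}{(k-1)!}\big\langle\cum_kS,\E\nabla^ku_t(\sqrt tS)\big\rangle+t^{\nu/2-1}\,\E\big\langle\Gamma_\nu,\nabla^\nu u_t(\sqrt tS)\big\rangle\Big]dt,
\]
where $\cum_k$ is the $k$-th cumulant tensor. The last term contributes at most $C\tau^{-\nu}\E|\Gamma_\nu|$ in absolute value.
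\end{lem}

\begin{proof}
Put $I_k=\E\langle\Gamma_k,\nabla^ku_t(\sqrt tS)\rangle$. Then
\[
\frac{d}{dt}\E u_t(\sqrt tS)=\frac{I_1}{2\sqrt t}-\frac12\big\langle\Cov S,\E\nabla^2u_t(\sqrt tS)\big\rangle .
\]
By \eqref{eq:cov}, $I_k=\langle\E\Gamma_k,\E\nabla^ku_t(\sqrt tS)\rangle+\sqrt t\,I_{k+1}$, with $\E\Gamma_1=0$ and $\E\Gamma_2=\Cov S$. For scalar $S$, \eqref{eq:cov} gives $\E S^3=2\E\Gamma_3$ and $\E S^4=3(\E S^2)^2+6\E\Gamma_4$. Applying this to linear functionals of $S$ shows that the symmetrization of $\E\Gamma_k$ is $\cum_kS/(k-1)!$ for $k=3,4$. This proves the identity. The bound follows from \eqref{eq:bessel}.
\end{proof}

The next lemma lets us avoid second derivatives of the body.

\begin{lem}\label{lem:jac}
Let $h:\R^n\to\R^n$ be $\Lambda$-Lipschitz with Jacobian $J$. For a $\rho$-pair with $|\rho|<1$,
\[
\Var\langle J(g),J(g')\rangle\le\frac{24\Lambda^4n}{1-|\rho|}.
\]
\end{lem}

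\begin{proof}
We first show that $\Var(\diverg U(\eta))\le12\lambda^2n$ when $U:\R^n\to\R^n$ is $\lambda$-Lipschitz and $\eta\sim\calN(0,I_n)$. We may assume $\E U=0$, so $\E|U|^2\le\lambda^2n$ by the Poincar\'e inequality. Integration by parts gives
\[
\E(\eta^\top U-\diverg U)^2=\E|U|^2+\E\tr[(\nabla U)^2]\le2\lambda^2n .
\]
The Poincar\'e inequality gives $\Var(\eta^\top U)\le\E|U+(\nabla U)^\top\eta|^2\le4\lambda^2n$. The claim follows since $(2+\sqrt2)^2\le12$.

Let $\Phi=\langle J(g),J(g')\rangle$ and write $g=\rho g'+\sqrt{1-\rho^2}\,\eta$. Given $g'$, $\Phi$ is the divergence in $\eta$ of the $\Lambda^2$-Lipschitz map $J(g')^\top h(g)/\sqrt{1-\rho^2}$. Hence $\Var(\Phi\mid g')\le12\Lambda^4n$, and likewise given $g$. On centred functions, the conditional expectations $\Pi,\Pi'$ given $g,g'$ are orthogonal projections with $\|\Pi\Pi'\|\le|\rho|$, by the Hermite expansion. Thus $\|\Pi+\Pi'\|\le1+|\rho|$, which gives
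\[
(1-|\rho|)\Var\Phi\le\E\Var(\Phi\mid g)+\E\Var(\Phi\mid g').\qedhere
\]
\end{proof}

\begin{lem}\label{lem:kernel}
We have $\kappa(\rho)=\sum_{p\ge0}c_p\rho^p$ for a nonnegative summable sequence $(c_p)$. With $\mu=\E_gh_n(g)$, both $|\mu|^2/n\to c_0$ and $\sum_{p\ge1}|b_p-c_p|\to0$ hold in probability.
\end{lem}

\begin{proof}
Work on the event $\Lip(h_n)\le\Lambda$. Write $\E_{g,g'}h_n(g)h_n(g')^\top=\sum_pB_p\rho^p$, where $B_p\succeq0$ is the Gram matrix of the Hermite components of degree $p$. Then $B_0=\mu\mu^\top$, $b_p=z^\top B_pz/n$, and
\[
\sum_{p\ge1}pB_p=\E_gJJ^\top\preceq\Lambda^2I .
\]
Since $\E_g|h_n-\mu|^2\le\Lambda^2n$, Assumption~\ref{ass} at $\rho=1$ gives $|\mu|^2=O_P(n)$. By the Poincar\'e inequality, $n^{-1}\langle h_n(g),h_n(g')\rangle$ then has variance $O_P(1/n)$ given $h_n$. So $t_p=\tr B_p/n$ satisfies $\sum_pt_p\rho^p\to\kappa(\rho)$ in probability.

Nonnegative sequences with bounded $t_0$ and $\sum_ppt_p\le\Lambda^2$ form a compact subset of $\ell^1$, and they are determined by their generating functions at rational points. Hence $(t_p)$ converges in $\ell^1$, in probability, to a sequence $(c_p)$ with generating function $\kappa$. Finally, for $p\ge1$ we have $\E_zb_p=t_p$ and $\Var_zb_p\le2\Lambda^4/n$, and the tails are controlled by $\sum_ppb_p\le\Lambda^2\chi$.
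\end{proof}

\section{Proofs}

Throughout, $a=\sigma z/\sqrt n$ and $S_j=f_n(x_j)-\sigma m$. Given $X$, $a$ and the body, $S$ is a centred Lipschitz function of $W$ with covariance $\sigma^2\sum_{p\ge1}b_pG^{\circ p}$.

\subsection{General Bodies}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
By Lemma~\ref{lem:path} with $\nu=3$, it suffices to show
\begin{equation}\label{eq:goal}
\E_{z,W}|\Gamma_3|^2\le C\sigma^6\Lambda^6\|G\|^2N/n^2 .
\end{equation}
We have $\nabla S_j=J(Wx_j)^\top a\,x_j^\top$. The first formula in \eqref{eq:mehler} gives
\[
\Gamma_2(j,k)=G_{jk}\,a^\top M_{jk}(W)\,a,\qquad M_{jk}(W)=\int_0^1\E'J(W_sx_j)\,ds\ J(Wx_k)^\top .
\]
The matrix $M_{jk}$ depends only on $Wx_j$ and $Wx_k$, and $\|M_{jk}\|\le\Lambda^2$. Since $(W_sx_j,Wx_k)$ is an $sG_{jk}$-pair, Lemma~\ref{lem:jac} and the inequalities of Jensen and Minkowski give
\begin{equation}\label{eq:trM}
\Var\tr M_{jk}\le24\Lambda^4n\Big(\int_0^1\frac{ds}{\sqrt{1-s}}\Big)^2=96\Lambda^4n .
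\end{equation}
The second formula in \eqref{eq:mehler} gives
\[
\Gamma_3(j,k,l)=G_{jk}\int_0^1\E'\big[(a^\top M_{jk}(W_s)a)\,(a^\top J(Wx_l)W'x_l)\big]\frac{ds}{\sqrt{1-s^2}} .
\]
Let $\Pi_{jk}$ project onto the span of $x_j$ and $x_k$. Given $W$, the vector $W'(I-\Pi_{jk})x_l$ is centred and independent of $M_{jk}(W_s)$. So we may replace $W'x_l$ by $W'\Pi_{jk}x_l=|\Pi_{jk}x_l|\,\zeta$, where $\zeta\sim\calN(0,I_n)$. With $M=M_{jk}(W_s)$ and $J_l=J(Wx_l)$, the inner expectation becomes
\[
|\Pi_{jk}x_l|\,\sigma^3n^{-3/2}\langle T,z^{\otimes3}\rangle,\qquad T=\E'[M\otimes J_l\zeta].
\]

Wick's formula gives $\E_z\langle T,z^{\otimes3}\rangle^2\le6|T|^2+|t_1+t_2+t_3|^2$, where
\[
t_1=\E'[MJ_l\zeta],\qquad t_2=\E'[M^\top J_l\zeta],\qquad t_3=\E'[(\tr M)J_l\zeta]
\]
are the partial traces of $T$. Since $\E'|\zeta|^2=n$, both $|t_1|^2$ and $|t_2|^2$ are at most $\Lambda^6n$. For scalar $\Phi$, Bessel's inequality gives $|\E'[\Phi\zeta]|^2\le\Var(\Phi\mid W)$. Therefore $|T|^2\le\Lambda^2\E'|M|^2\le\Lambda^6n$, and $\E_W|t_3|^2\le96\Lambda^6n$ by \eqref{eq:trM}. Minkowski's inequality in $s$ now yields
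\[
\E_{z,W}\Gamma_3(j,k,l)^2\le C\sigma^6\Lambda^6n^{-2}\,G_{jk}^2\,|\Pi_{jk}x_l|^2 .
\]
Finally, $\sum_l|\Pi_{jk}x_l|^2=\tr(\Pi_{jk}X^\top X)\le2\|G\|$ and $\sum_{j,k}G_{jk}^2\le N\|G\|$. This proves \eqref{eq:goal}.
\end{proof}

We will use the following consequence of the change-of-variables formula:
\begin{itemize}
\item[$(*)$] If $\xi$ has a density, and the maps $\Psi_n$ and their first derivatives converge locally uniformly to an invertible linear map $\Psi$ and its derivative, then $\Psi_n(\xi)\to\Psi(\xi)$ in total variation.
\end{itemize}
This is immediate for continuous compactly supported densities and extends by $L^1$ approximation.

\begin{proof}[Proof of Theorem~\ref{thm:deep}]
By Theorem~\ref{thm:gauss} and bounded convergence, we may replace the law of $y$ given $(X,h_n,z,\sigma,\tau)$ by $\calN(\sigma m\mathbf1,\Sigma)$, where $\Sigma=\sigma^2\sum_{p\ge1}b_pG^{\circ p}+\tau^2I$. Define
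\[
\theta=\frac{b_1}{c_1},\qquad \tilde\sigma^2=\theta\sigma^2,\qquad \tilde\tau^2=\tau^2+\sigma^2\sum_{p\ge2}(b_p-\theta c_p),\qquad \tilde m=\frac{m}{\sqrt\theta}.
\]
By Lemma~\ref{lem:kernel}, $\theta\to1$ and $\sum_{p\ge2}|b_p-\theta c_p|\to0$ in probability. In particular, $\theta$ and $\tilde\tau^2$ are positive with probability tending to one. Put $\tilde\Sigma=\tilde\sigma^2\sum_{p\ge1}c_pG^{\circ p}+\tilde\tau^2I$. Then $\tilde\sigma\tilde m=\sigma m$ and
\[
\Sigma-\tilde\Sigma=\sigma^2\sum_{p\ge2}(b_p-\theta c_p)(G^{\circ p}-I).
\]
For $p\ge2$ we have $|G^{\circ p}-I|^2\le\sum_{j\ne k}G_{jk}^4$, so $|\Sigma-\tilde\Sigma|=o_P(1)$. Two Gaussians with equal means are within $\frac32|\Sigma^{-1/2}\tilde\Sigma\Sigma^{-1/2}-I|$ in total variation \citep{dmr}, and $\Sigma\succeq\tau^2I$. So we may use $\calN(\tilde\sigma\tilde m\mathbf1,\tilde\Sigma)$ instead.

The triple $(\tilde\sigma^2,\tilde\tau^2,\tilde m)$ is independent of $X$. If its law were $\calH\otimes\calN(0,c_0)$, the resulting mixture would be exactly $P_\infty$. It remains to prove that it converges to this law in total variation.

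Given $(h_n,z)$, the number $\tilde m$ is fixed, and $(\tilde\sigma^2,\tilde\tau^2)$ is the image of $(\sigma^2,\tau^2)$ under a linear map that tends to the identity in probability. By $(*)$, the law of the triple is within $o(1)$ of $\calH\otimes\mathrm{Law}(\tilde m)$.

If $h_n$ is odd, then $\tilde m=0=c_0$. If $c_0>0$, write $z=t\mu/|\mu|+z^\perp$, where $t\sim\calN(0,1)$ is independent of $(h_n,z^\perp)$. Then $m=t|\mu|/\sqrt n$. Also $b_1=z^\top B_1z/n$ is a quadratic polynomial in $t$. Its nonconstant coefficients are $O_P(n^{-1/2})$ because $\|B_1\|\le\Lambda^2$, so its constant term tends to $c_1$. Hence $t\mapsto\tilde m$ converges in probability to $t\mapsto\sqrt{c_0}\,t$ in the sense required by $(*)$.
\end{proof}

\subsection{One Hidden Layer}

Write $\phi(t)=\phi_0+\phi_1t+\psi(t)$, where $\E\psi(g)=\E g\psi(g)=\E\psi'(g)=0$ for $g\sim\calN(0,1)$. For $w\sim\calN(0,I_d)$, let $K^{p,q}$ be the joint cumulant tensor of $p$ copies of $w$ and $q$ copies of $\psi(Xw)$, given $X$. In this subsection constants may depend on $\phi$, and
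\[
\delta=\frac{\sqrt N}{n}+\frac{N}{n\sqrt d}+\frac{N^2}{nd^2}.
\]
Note that $\delta\to0$ if and only if $N\ll N_*$.

\begin{lem}\label{lem:cum}
Let $p+q\in\{3,4\}$ and let the inputs be uniform. Then $K^{p,0}=0$, $|K^{p,1}|^2\le CN$, and $\E_X|K^{p,q}|^2\le Cn^2\delta^2$.
\end{lem}

\begin{proof}
The case $q=0$ holds because $w$ is Gaussian. For $q\ge1$, fix the data indices $j_1,\dots,j_q$, let $\mathcal I$ be their set of values, and put $s=|\mathcal I|$ and $g_j=w^\top x_j$. The component of $w$ orthogonal to $(x_j)_{j\in\mathcal I}$ is independent of its component in their span. So the corresponding block of $K^{p,q}$ is a tensor on that span, and its norm is at most $C$. This settles $q=1$ and all blocks with $s=1$.

Let $s\ge2$ and $\rho=\max\{|G_{jk}|:j\ne k\in\mathcal I\}$. We claim that the block has norm at most $C\rho^{e_s}$, where $e_2=1$, $e_3=3$ and $e_4=4$. We may assume $\rho\le1/6$, so that the Gram matrix of $(x_j)_{j\in\mathcal I}$ is at least $I/2$. It then suffices to bound the scalar cumulants in which each copy of $w$ is replaced by some $g_j$ with $j\in\mathcal I$. Such a cumulant is a smooth function of the off-diagonal $G_{jk}$, since the Gaussian density is smooth in them. Let $\rho_j=\max_{k\in\mathcal I\setminus\{j\}}|G_{jk}|$.
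\begin{itemize}
\item The cumulant vanishes when $\rho_j=0$, by independence.
\item If $j$ occurs in only one argument, that argument is $\psi(g_j)$ and the cumulant is $O(\rho_j^2)$. Indeed, given the other $g_k$, the variable $g_j$ is Gaussian with mean $O(\rho_j\sum_k|g_k|)$ and variance $1-O(\rho_j^2)$. Since $\E\psi=\E\psi'=0$, the conditional mean of $\psi(g_j)$ is $O(\rho_j^2(1+\sum_kg_k^2))$. Every term of the moment--cumulant formula has one moment containing $\psi(g_j)$.
\end{itemize}
View each Taylor monomial at zero as a multigraph on $\mathcal I$. Every vertex has degree at least one, and every index that occurs once has degree at least two. There are at most four arguments, so at least two indices occur once when $s=3$, and all do when $s=4$. The multigraph therefore has at least $e_s$ edges, which proves the claim.

Since $\E\rho^{2e}\le Cd^{-e}$, summing over blocks gives
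\[
\E_X|K^{p,q}|^2\le C\big(N+N^2/d+N^3/d^3+N^4/d^4\big)\le Cn^2\delta^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:shallow}(a)]
Condition on $(X,z,\sigma,\tau)$. We show that the law of $y$ is within $O_P(\delta)$ of the Gaussian with the same mean and covariance, using Lemma~\ref{lem:path} with $\nu=5$. All bounds below are uniform in the set $A$.

Put $\ell=\|X\|\ge1$ and $A_k=\sum_ia_i^k$. The standard bound $\ell^2=O_P(1+N/d)$ gives
\begin{equation}\label{eq:ell}
\ell\sqrt N/n=O_P(\delta),\qquad \ell^4/n=O_P(\delta).
\end{equation}
Also $|a|\to\sigma$, the sums $A_3,A_4$ are $O_P(n^{-1})$, and $A_5^2+A_{10}=O_P(n^{-4})$.

\emph{The remainder.} We have $S=\sum_ia_i\xi(w_i)$, where the $w_i$ are the rows of $W$ and $\xi(w)=\phi(Xw)-\phi_0\mathbf1$. Hence $\Gamma_5=\sum_ia_i^5\Gamma_5^{(i)}$, where the $\Gamma_5^{(i)}$ are the independent and identically distributed tensors of the $\xi(w_i)$. Since $\Lip(\xi)\le C\ell$, \eqref{eq:gamma} gives
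\[
\E|\Gamma_5|\le C(A_5^2+A_{10})^{1/2}\ell^4\sqrt N=O_P(\delta^2).
\]

\emph{The cumulant terms.} Write $S=\phi_1XV+R$, with $V=\sum_ia_iw_i$ and $R=\sum_ia_i\psi(Xw_i)$. Put $U_t(v,r)=u_t(\phi_1Xv+r)$. By multilinearity and $A_3,A_4=O_P(n^{-1})$, it suffices to show, for $p+q\in\{3,4\}$, that
\begin{equation}\label{eq:pq}
\frac1n\int_0^1\sqrt t\,\Big|\big\langle K^{p,q},\E\nabla_v^p\nabla_r^qU_t(\sqrt tV,\sqrt tR)\big\rangle\Big|\,dt=O_P(\delta).
\end{equation}
The vectors $V$ and $R$ are uncorrelated, so $Z$ has an independent summand $\phi_1|a|X\zeta$ with $\zeta\sim\calN(0,I_d)$. Thus $U_t$ is smoothed in $v$ at scale $|a|\sqrt{1-t}$ and in $r$ at scale $\tau$. We may also use $\nabla_v=\phi_1X^\top\nabla_r$. Applying \eqref{eq:bessel} in these two ways gives, uniformly in $t$,
\begin{equation}\label{eq:U}
\sup|\nabla_v^p\nabla_r^qU_t|\le O_P(1)\min\{\ell,(1-t)^{-1/2}\}^p .
\end{equation}
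The integral of the right side is $O_P(1)$ for $p\le1$ and $O_P(\ell)$ for $p\le3$. With Lemma~\ref{lem:cum} and \eqref{eq:ell}, this proves \eqref{eq:pq} whenever $p\le1$ or $q\le1$.

For $p=q=2$ the same argument would lose a logarithm, so we integrate by parts once more. Let $K=K^{2,2}$ and
\[
H_e=\sum_{e',j,k}K_{ee'jk}\,\partial_{v_{e'}}\partial_{r_j}\partial_{r_k}U_t .
\]
The inner product in \eqref{eq:pq} is $\sum_e\E\partial_{v_e}H_e$, with all functions evaluated at $(\sqrt tV,\sqrt tR)$. Integration by parts in the $e$-th column of $W$ gives
\[
\sqrt t\,|a|^2\,\E\partial_{v_e}H_e=\E[V_eH_e]-\sqrt t\,\E\sum_lD_lX_{le}\,\partial_{r_l}H_e,\qquad D_l=\sum_ia_i^2\psi'(w_i^\top x_l).
\]
Since $\E\psi'=0$, we have $\E D_l^2\le CA_4$. Let $K[v]$ be the contraction of the first index of $K$ with $v$. Then $\E|K[V]|^2=|a|^2|K|^2$ and $\sum_l|K[x_l]|^2\le\ell^2|K|^2$. Summing over $e$ and using Cauchy--Schwarz,
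\[
\sqrt t\,|a|^2\Big|\sum_e\E\partial_{v_e}H_e\Big|\le|K|\Big(|a|\sup|\nabla_v\nabla_r^2U_t|+C\ell\sqrt{A_4}\,\sup|\nabla_v\nabla_r^3U_t|\Big).
\]
By \eqref{eq:ell}, $\ell\sqrt{A_4}=o_P(1)$. Only one $v$-derivative remains, so \eqref{eq:U} and Lemma~\ref{lem:cum} give \eqref{eq:pq}.

\emph{Absorbing the scale.} We have $b_p=\chi c_p$ and $m=\sqrt\chi\,\tilde m$, where $\tilde m=\phi_0\sum_iz_i/|z|$ is independent of $\chi$. The variable $\sum_iz_i/|z|$ is $\sqrt n$ times a coordinate of a uniform unit vector, so its density converges to the standard Gaussian density. Hence $\tilde m\to\calN(0,c_0)$ in total variation. We have therefore shown, for every $\calH$, that
\begin{equation}\label{eq:renorm}
\TV(P_n,P_\infty^\chi)\to0,
\end{equation}
where $P_\infty^\chi$ is $P_\infty$ with $\sigma^2$ multiplied by an independent copy of $\chi$. Since $\chi\to1$ in probability, $(*)$ gives $\TV(P_\infty^\chi,P_\infty)\to0$ for a scale prior or a joint prior.
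\end{proof}

\begin{proof}[Proof of Corollaries~\ref{cor:post} and~\ref{cor:renorm}]
Replacing the marginal law of the inputs and training labels in one model by that of the other changes the joint law by at most $\Delta_n$. The triangle inequality gives the predictive bound. If $p,p'$ are the densities of two equivalent laws $P,P'$, then $\E_P|p'/p-1|=2\TV(P,P')$. Apply this to $(P_n,P_\infty)$ and to \eqref{eq:renorm}.
\end{proof}

\subsection{Lower Bounds}

The inputs are now uniform and $d\to\infty$. Let $f$ be the regression function in either model, and let the subscript $x$ denote averaging over the sphere. Define
\[
\beta=\sqrt d\,\E_x[f(x)x],\qquad Q=d\,\E_x[f(x)(xx^\top-I/d)] .
\]
These represent the spherical harmonic components of $f$ of degrees one and two, whose squared $L^2$ norms are $|\beta|^2$ and $\frac{d+2}{2d}|Q|^2$. In both models, every fixed moment $\E_x|f|^k$ is $O_P(1)$. For the network this follows from Gaussian concentration, since $m$ and $\Lip(F)$ are $O_P(1)$.

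Say that a functional $T$ of $f$ \emph{separates at scale $\eta$} if $T=o_P(\eta)$ in the limit model, while in the network
\[
\lim_{\varepsilon\downarrow0}\ \limsup_n\ \bbP(|T|\le\varepsilon\eta)=0 .
\]
If such a $T$ can be estimated from the data with error $o_P(\eta)$ in both models, thresholding the estimate shows that $\Delta_n\to1$.

\begin{lem}\label{lem:est}
There are estimators with the following $O_P$ errors in both models:
\begin{center}
\begin{tabular}{ll}
$\cum_{3,x}f$, and $\Var_xf$ when $\tau$ is constant & $N^{-1/2}$\\
$|\beta|^2$ & $N^{-1/2}+\sqrt d/N$\\
$|Q|^2$ & $N^{-1/2}+d/N$\\
$|Q\beta|^2$, when $d=O(N)$ & $|Q\beta|N^{-1/2}+\sqrt d/N$\\
$|Q^2|^2$ & $|Q^2|\sqrt\lambda+d\lambda$, where $\lambda=\|Q\|^2/N+d/N^2$.
\end{tabular}
\end{center}
\end{lem}

\begin{proof}
Given $(f,\tau)$, the observations are independent and identically distributed. Sample moments give the first line, since Gaussian noise does not change a third cumulant.

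Split the data into four parts of comparable size. On each, estimate $\beta$ and $Q$ by the sample means $\hat\beta$ and $\hat Q$ of $\sqrt d\,y_jx_j$ and $d\,y_j(x_jx_j^\top-I/d)$. We have $\E_x(\sqrt d\,v^\top x)^4\le C|v|^4$ and, for traceless $A$, $\E_x(d\,x^\top Ax)^4\le C|A|^4$. By Cauchy--Schwarz, the covariance operators of $\hat\beta$ and $\hat Q$ have norm $O_P(1/N)$.

Products of estimates from different parts are unbiased. The covariance of $\hat Q_1\hat\beta_2$ has norm $O_P((\E|\hat\beta_2|^2+\|Q\|^2)/N)$, which is $O_P(1/N)$ if $d=O(N)$. With $E_i=\hat Q_i-Q$, we have $\hat Q_1\hat Q_2-Q^2=E_1Q+QE_2+E_1E_2$ and $\E|E_1A|^2=O_P(d/N)|A|^2$ uniformly in $A$. So the covariance of $\hat Q_1\hat Q_2$ has norm $O_P(\lambda)$.

Finally, if $Z,Z'\in\R^D$ are independent with mean $v$ and covariances at most $sI$, then $\langle Z,Z'\rangle$ has mean $|v|^2$ and variance at most $2s|v|^2+Ds^2$. Apply this to the four estimators.
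\end{proof}

\begin{lem}\label{lem:sphere}
Up to errors $O_P(d^{-1/2})$, the triple $(\Var_xf,\ |\beta|^2,\ \cum_{3,x}f)$ equals
\[
\Big(\sigma^2\sum_{p\ge1}b_p,\ \sigma^2b_1,\ \sigma^3\cum_{3,g}F\Big)\ \text{ in the network},\qquad
\Big(\sigma^2\sum_{p\ge1}c_p,\ \sigma^2c_1,\ 0\Big)\ \text{ in the limit}.
\]
In the limit model, moreover, $\Var_xf-|\beta|^2=\sigma^2v_d+O_P(1/d)$ for constants $v_d\to\sum_{p\ge2}c_p$.
\end{lem}

\begin{proof}
Let $\rho=x^\top x'$ for independent uniform $x,x'$. Then $0\le\E\rho^p\le1/d$ for $p\ge1$. Applying the expansion \eqref{eq:b} to $F^k$ gives $\Var_W(\E_xF(Wx)^k)\le\Var_g(F^k)/d$. This handles the variance and third cumulant of the network.

In the limit model, condition on $\sigma$ and on the constant component of the process, which has variance $c_0$. The covariance of $f(x)^k$ and $f(x')^k$ is then again a power series in $\rho$ with nonnegative coefficients and no constant term. The same argument applies, and now $f(x)$ is Gaussian.

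Next, $\E_W|\beta|^2=\sigma^2d\sum_pb_p\E\rho^{p+1}=\sigma^2b_1+O_P(1/d)$. The map $W\mapsto f$ into $L^2$ of the sphere is $\sigma\Lip(F)/\sqrt d$-Lipschitz, and hence so is $|\beta|$. The Poincar\'e inequality gives the claim about $|\beta|^2$.

In the limit model, given $\sigma$, the harmonic components of $f$ are independent isotropic Gaussians. The degree-one component has dimension $d$ and expected squared norm $\sigma^2d\,\E[\rho\kappa(\rho)]=\sigma^2(c_1+O(1/d))$. Every higher component has dimension at least $cd^2$. The remaining claims follow from the variance of a chi-squared variable.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:fixed}]
Let $T=\Var_xf$ if $d\ge N$, and $T=\Var_xf-|\beta|^2$ otherwise. By Lemma~\ref{lem:est}, $T$ can be estimated with error $O_P(N^{-1/2})=o_P(n^{-1/2})$. By Lemma~\ref{lem:sphere}, in the limit model $T=t_n+o_P(n^{-1/2})$ for constants $t_n$ bounded away from zero. In the network, $T=\chi T'$ with $T'$ independent of $\chi$, and the density of $\log\chi$ is $O(\sqrt n)$. So $T-t_n$ separates at scale $n^{-1/2}$.
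\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For a nonzero polynomial $P$ of degree $k$ in standard Gaussians, \citet{cw} proved that
\[
\bbP\big(|P|\le\varepsilon(\E P^2)^{1/2}\big)\le Ck\varepsilon^{1/k}.
\]
If $\alpha_i$ is the coefficient of $z_i^k$ in $P$, the Hermite expansion gives $\E P^2\ge k!\sum_i\alpha_i^2$.

Write $h_i$ for the coordinates of the body. For $L\ge2$ we have $h_i=\phi(F_i)$, where, given $h^{(L-1)}$, the $F_i$ are independent Gaussian readouts of $h^{(L-1)}$. Let $\bar c_p$ be the kernel coefficients of $h^{(L-1)}$. They sum to one, with $0<\bar c_0<1$ and $\bar c_1>0$. The means $m_i=\E_gF_i$ are conditionally independent centred Gaussians whose variance tends to $\bar c_0$. Hence any fixed interval contains a positive limiting fraction of the $m_i$. Also, by Markov's inequality, a property that fails for each neuron with probability $o(1)$ fails for $o_P(n)$ neurons.

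(a) We claim that, for some $c>0$ and with probability tending to one, at least $cn$ neurons have $\cum_{3,g}h_i\ge c$. For scalar $g\sim\calN(0,1)$,
\[
\cum_3\max(g,0)=\tfrac12(2\pi)^{-1/2}+2(2\pi)^{-3/2}>0,
\]
which settles $L=1$. For $L\ge2$, apply Theorem~\ref{thm:gauss} to $h^{(L-1)}$ with $N=\sigma=\tau=1$, and use Lemma~\ref{lem:kernel}. After dividing by the characteristic function of the noise, we find that the law of $F_i(g)-m_i$ given $F_i$ converges weakly, in probability, to $\calN(0,1-\bar c_0)$. Its moments are bounded by Gaussian concentration. The claim follows by taking the neurons with $m_i$ in a small neighbourhood of zero.

Now $\cum_{3,g}F$ is a cubic polynomial in $z$, in which $z_i^3$ has coefficient $n^{-3/2}\cum_{3,g}h_i$. Its $L^2$ norm given the body is therefore at least $c'/n$ with probability tending to one. By the Carbery--Wright inequality, Lemma~\ref{lem:sphere} and $d\gg n^2$, the functional $\cum_{3,x}f$ separates at scale $1/n$. Its estimation error is $O_P(N^{-1/2})=o_P(1/n)$.

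(b) The kernel of $h^{(L)}$ is that of $h^{(L-1)}$ composed with
\[
\kappa_1(\rho)=\pi^{-1}\big(\sqrt{1-\rho^2}+\rho(\pi-\arccos\rho)\big).
\]
This function is strictly convex and $\kappa_1(1)=1$. Therefore
\[
\gamma:=\frac{c_1}{1-c_0}=\frac{\kappa_1'(\bar c_0)\,\bar c_1}{1-\kappa_1(\bar c_0)}<\frac{\bar c_1}{1-\bar c_0}.
\]
Consider the quadratic form $D(\Phi)=|\E_g[g\Phi(g)]|^2-\gamma\Var_g\Phi$. It is continuous on $L^2$ and unchanged by adding constants, and $D(F)=b_1-\gamma\sum_{p\ge1}b_p$. By Lemma~\ref{lem:kernel}, $D(F_i)\to\bar c_1-\gamma(1-\bar c_0)>0$ in probability.

If $m_i\ge M$ and $\Lip(F_i)\le2\Lambda$, a fourth-moment bound gives $\E_g(h_i-\sqrt2F_i)^2\le C/M^2$. Taking $M$ large but fixed, at least $cn$ neurons have $D(h_i)\ge c$ with probability tending to one. The coefficient of $z_i^2$ in $D(F)$ is $D(h_i)/n$, so $D(F)$ then has $L^2$ norm at least $c'n^{-1/2}$ given the body. By the Carbery--Wright inequality, Lemma~\ref{lem:sphere} and $d\gg n$, the functional $|\beta|^2-\gamma\Var_xf$ separates at scale $n^{-1/2}$. Its estimation error is $O_P(N^{-1/2}+\sqrt d/N)=o_P(n^{-1/2})$.
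\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:shallow}(b)]
By passing to subsequences, it suffices to treat $d\gg n^2$, $n\ll d=O(n^2)$, and $\sqrt n\ll d=O(n)$. The first case is Theorem~\ref{thm:lower}(a).

For the other two, put $e_i=w_i/|w_i|$, $\alpha_i=a_i|w_i|/\sqrt d$, $Y_i=e_ie_i^\top-I/d$ and $s_k=\sum_i\alpha_i^k$. The $e_i$ are independent, uniform and independent of $\alpha$. In probability, $s_2\to\sigma^2$ and $ns_4\to3\sigma^4$, and $\max_i\alpha_i^2=O_P(n^{-1}\log n)$. Homogeneity of ReLU and rotational symmetry give, in the network,
\[
\beta=k_1\sum_i\alpha_ie_i,\qquad Q=k_2\sum_i\alpha_iY_i,\qquad k_1=2^{-1/2},\quad k_2\to\pi^{-1/2}.
\]
In the limit model, given $\sigma$, $\beta$ and $Q$ are independent isotropic Gaussians in $\R^d$ and in the traceless symmetric matrices, with bounded second moments.

\emph{Case $n\ll d=O(n^2)$.} Here $N\gg n\sqrt d$, so $d=O(N)$. In the limit model, $|Q\beta|^2=O_P(1/d)=o_P(1/n)$. In the network,
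\[
\frac{Q\beta}{k_1k_2}=\Big(1-\frac1d\Big)\sum_i\alpha_i^2e_i+\sum_{i\ne k}\alpha_i\alpha_kY_ie_k .
\]
The first sum has squared norm $s_4(1+O_P(d^{-1/2}))$. Given $\alpha$, the terms of the second sum are orthogonal in $L^2$, because $Y_i$ is centred and even in $e_i$. Since $\E|Y_ie_k|^2\le1/d$, that sum is $O_P(d^{-1/2})$. Hence $|Q\beta|^2=k_1^2k_2^2s_4+o_P(1/n)$, and $|Q\beta|^2$ separates at scale $1/n$. Its estimation error is $O_P((nN)^{-1/2}+\sqrt d/N)=o_P(1/n)$.

\emph{Case $\sqrt n\ll d=O(n)$.} Here $N\gg d\sqrt n$. We use
\[
T=\tr Q^4-\frac2d(\tr Q^2)^2 .
\]
Put $\omega^2=1/d+n^{-1}\log n$, so that $d^{-2}\le\omega^4=o(1/n)$. Direct computation gives
\[
\tr Y_1^2=1-\tfrac1d,\quad \tr Y_1^4=1+O(\tfrac1d),\quad \E Y_1^2=\tfrac{d-1}{d^2}I,\quad \E\tr(Y_1Y_2Y_1Y_2)=O(d^{-2}).
\]
In the network, given $\alpha$, only terms with four equal indices or two pairs of equal indices contribute to $\E\tr Q^4$. Thus
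\[
\E\tr Q^2=k_2^2s_2(1-\tfrac1d),\qquad \E\tr Q^4=k_2^4\Big[s_4\big(1+O(\tfrac1d)\big)+(s_2^2-s_4)\big(\tfrac2d+O(d^{-2})\big)\Big].
\]
For a unit vector $x$, the variables $x^\top Y_ix$ are centred with subexponential norm $O(1/d)$. Bernstein's inequality on a $1/4$-net of size $9^d$ then bounds every fixed $L^k$ norm of $\|Q\|$, given $\alpha$, by $C(\sqrt{s_2/d}+\max_i|\alpha_i|)=O_P(\omega)$. The gradient of $\tr Q^k$ in $e_i$ has norm at most $C|\alpha_i|\,\|Q\|^{k-1}$. By the Poincar\'e inequality on a product of spheres, $\tr Q^k$ has conditional standard deviation $O_P(\omega^{k-1}/\sqrt d)$ for $k=2,4$. Hence, in the network,
\[
T=k_2^4s_4+O_P(s_4/d+\omega^4)=k_2^4s_4+o_P(1/n).
\]

In the limit model, $Q$ has the covariance of a bounded multiple of $Y_1$, given $\sigma$. Wick's formula gives the same two expectations with the $s_4$ terms absent. The fixed $L^k$ norms of $\|Q\|$ are $O(d^{-1/2})$, so the Gaussian Poincar\'e inequality bounds the standard deviations of $\tr Q^2$ and $\tr Q^4$ by $O(d^{-1})$ and $O(d^{-2})$. Thus $T=O_P(d^{-2})=o_P(1/n)$, and $T$ separates at scale $1/n$.

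It remains to estimate $T$ by Lemma~\ref{lem:est}. In both models $\|Q\|$ and $|Q^2|$ are $O_P(\omega)$. Both $d/N$ and $\omega^2$ are $o(n^{-1/2})$, so
\[
d\lambda=O_P\big(\omega^2d/N+d^2/N^2\big)=o_P(1/n),\qquad |Q^2|\sqrt\lambda=O_P\big(\omega^2\sqrt{d\lambda}\big)=o_P(1/n).
\]
The error in $\frac2d(\tr Q^2)^2$ is $O_P(d^{-1}N^{-1/2}+N^{-1})=o_P(1/n)$. This completes the proof.
\end{proof}

\end{document}
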